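\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=100pt]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb D}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\Emin}{E_{\min}}
\newcommand{\Emax}{E_{\max}}

\title{\large A parity proof of the error free transformations over addition\\
in Dekker's floating point number system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Six floating point operations suffice to compute a rounded sum together with its
exact rounding error. Gao and Baidoo recently proved this for all inputs in
Dekker's binary number system, including subnormal numbers, one-bit mantissas,
and sums that are clipped on overflow. We give a short, self-contained proof of
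the same theorem. After the addends are scaled to integers, every inexact result
that matters is even, and an even integer is representable over twice the range
of an odd one. This observation proves the three-operation transformation, and
a few more lines give the six-operation one. Ties may be broken arbitrarily,
and neither subnormal numbers nor small precisions need separate treatment.
\end{abstract}

\section{Introduction}

Number formats designed for machine learning may have a single bit of precision
and may saturate instead of overflowing \cite{flops}. Situations that classical
rounding error analysis could set aside are common in such formats, so it is
useful to have proofs of the basic results that do not exclude them.

This work concerns two such results, the error free transformations (EFTs) over
addition that underlie compensated summation \cite{kahan,moller,dekker}.
Following \cite{gb}, we call them the 3op and 6op EFTs; they are also known as
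FastTwoSum and TwoSum. The first requires an ordering of the exponents of the
addends, and the second requires none. Our target is the main theorem of Gao and
Baidoo \cite[Theorem 3.2]{gb}: the 6op EFT is exact for \emph{every} pair of
numbers in Dekker's binary system.

Several proofs of the 6op EFT are known. Knuth \cite[Section 4.2.2]{knuth}
treats every base, with overflow and underflow excluded. He scales by the last
place of the rounded sum, proves a lemma on the ``tails'' of a number, and
follows the operations through several cases. Shewchuk
\cite[Theorem 7]{shewchuk} treats binary numbers with at least three bits and
unbounded exponents. He distinguishes three orderings of the addends and their
sum, and combines two uses of the 3op EFT with a lemma on exact cancellation
and with Sterbenz's lemma on subtracting nearby numbers. A machine-checked proof
is reported in \cite{toolset}, and Zhang and Aiken \cite{za} describe the result
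as requiring a lengthy case analysis. The proof in \cite{gb} covers the corner
cases as well. It uses four cases on the exponents, two lemmas that enumerate
neighboring floating point numbers, and additional arguments for overflow and
for one-bit mantissas.

The proof below scales by the last place of the \emph{finer addend} and then
looks only at parity. For the 6op EFT there is a single dichotomy. If the second
operation is exact, the result is immediate. If it is not, the two differences
that must be computed exactly are both even and small, and one sentence disposes
of both. No exponent of a computed quantity is ever examined. We need neither
Sterbenz's lemma, nor a cancellation lemma, nor a half-ulp error bound, and the
only property of rounding that we use is that it returns a nearest element.

Several ingredients are classical. The bound of a rounding error by the smaller
addend, and the use of this bound to show that the error is representable, appear
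in \cite{dekker,shewchuk}. Expressing the intermediate quantities through the
first two rounding errors is also part of Shewchuk's proof. Divisibility
arguments for the 3op EFT go back to Dekker and are developed in
\cite{roo,bgm,jz,pln}; that EFT is verified under saturation and at one-bit
precision in \cite{flops}. What we contribute is the parity argument that
replaces the case analysis for the 6op EFT. We have not found it in the
literature.

Section~\ref{sec:system} sets up the number system and proves two small lemmas.
Section~\ref{sec:eft} proves the two EFTs. The remaining sections are not needed
for the proof: Section~\ref{sec:sum} recovers the summation bounds of \cite{gb},
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions}
concludes.

\section{Floating point number system}
\label{sec:system}

\subsection{Numbers and representations}

Fix integers $t\ge1$ and $\Emin\le\Emax$, and let $M=2^t$. Dekker's binary
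system is
\[
\D=\{\,m\times2^e \mid m,e\in\mathbb Z,\ |m|<M,\ \Emin\le e\le\Emax\,\}.
\]
It is symmetric about zero and contains the subnormal numbers. A number may have
several representations, and $e(x)$ denotes the exponent of any chosen
representation of $x$. As in \cite{gb}, the base is two; other bases are treated
in Remark~\ref{rmk:base}.

\subsection{Arithmetic and rounding}

Each operation forms its exact result $r$ and returns a nearest element $\fl(r)$
of $\D$:
\begin{equation}
\label{eq:nearest}
|r-\fl(r)|\le|r-a|\qquad\text{for all }a\in\D.
\end{equation}
In particular, $\fl(r)=r$ if and only if $r\in\D$, and a result beyond the range
of $\D$ is clipped to the nearer endpoint. This is the arithmetic of \cite{gb},
except that we allow ties to be broken in any way, even differently in different
operations.

\subsection{Preparatory results on rounding}

\begin{lemma}[Parity]
\label{lem:parity}
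Suppose $\Emin\le0\le\Emax$, and let $n$ be an integer.
\begin{enumerate}
\item[(a)] If $|n|<M$, then $n\in\D$. Every $a\in\D$ with $|a|\ge M$ is an even
integer.
\item[(b)] If $\Emax=0$, then $\fl(n)$ is $n$ clipped to the interval
$[-(M-1),M-1]$.
\item[(c)] If $\Emax>0$, then $\D$ contains every even integer of magnitude less
than $2M$, including $\pm M$. Moreover, $\fl(n)$ is either $n$ or an even
integer.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $n=n\times2^0$, and note that $|a|\ge M$ forces $e(a)\ge1$. Part
(b) follows because the endpoints of $\D$ are then $\pm(M-1)$. For (c), write an
even integer $2m$ as $m\times2^1$. If $n\notin\D$, then $|n|\ge M$. Since
$\pm M\in\D$, nearest rounding gives $|\fl(n)|\ge M$, so $\fl(n)$ is even by (a).
\end{proof}

\subsection{Preparatory results on addition}
\label{sec:scaling}

Given $x,y\in\D$, divide all numbers by $2^{\min(e(x),e(y))}$. This shifts the
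exponent range and preserves \eqref{eq:nearest}, and it turns the addend with
the smaller exponent into its mantissa. We may therefore assume that
\begin{equation}
\label{eq:scaled}
\Emin\le0\le\Emax,\qquad x,y\in\mathbb Z,\qquad \min(|x|,|y|)<M.
\end{equation}
Both EFTs begin with the operations $z=\fl(x+y)$ and $w=\fl(z-x)$. We denote
their rounding errors by
\[
\delta=x+y-z,\qquad \eta=z-x-w,
\]
so that
\begin{equation}
\label{eq:identities}
z-x=y-\delta,\qquad y-w=\delta+\eta,\qquad z-w=x+\eta.
\end{equation}

\begin{lemma}[Errors]
\label{lem:errors}
Under \eqref{eq:scaled}, we have $|\eta|\le|\delta|\le\min(|x|,|y|)$. Moreover,
$z$, $w$, $\delta$, and $\eta$ are integers in $\D$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:nearest} to $r=x+y$, with $a=x$ and with $a=y$, to bound
$\delta$. Apply it to $r=z-x$ with $a=y$ to get $|\eta|\le|\delta|$. By
Lemma~\ref{lem:parity}, integers round to integers. Hence $z,w,\delta,\eta$ are
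integers, and $\delta,\eta\in\D$ because their magnitudes are less than $M$.
\end{proof}

\section{Error free transformation over addition}
\label{sec:eft}

We begin with Dekker's theorem, in the form stated in \cite[Theorem 3.1]{gb}.

\begin{theorem}[3op EFT]
\label{thm:3op}
Let $x,y\in\D$ have representations with $e(x)\ge e(y)$, and compute
\[
z=\fl(x+y),\qquad w=\fl(z-x),\qquad zz=\fl(y-w).
\]
Then the last two operations are exact, and $z+zz=x+y$.
\end{theorem}

\begin{proof}
Scale as in Section~\ref{sec:scaling}, so that $|y|<M$. It suffices to show that
the integer $z-x$ lies in $\D$, for then $\eta=0$ and $y-w=\delta\in\D$. We use
Lemma~\ref{lem:parity} in each case.

\smallskip\noindent
\emph{Case 1: $\Emax=0$.} Here $z$ is $x+y$ clipped to an interval containing
$x$, so $|z-x|\le|y|<M$.

\smallskip\noindent
\emph{Case 2: $\Emax>0$ and $x$ is even.} Either $z=x+y$, and then $z-x=y$, or
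$z$ is even, and then $z-x$ is even with $|z-x|=|y-\delta|\le2|y|<2M$.

\smallskip\noindent
\emph{Case 3: $\Emax>0$ and $x$ is odd.} Then $|x|<M$, so $|x+y|\le2M-2$ and
$x+y$ is within $1$ of an even integer in $\D$. Thus $|\delta|\le1$ and
$|z-x|=|y-\delta|\le M$.
\end{proof}

We now prove the main theorem, which is \cite[Theorem 3.2]{gb}.

\begin{theorem}[6op EFT]
\label{thm:6op}
For arbitrary $x,y\in\D$, compute
\begin{align*}
z&=\fl(x+y), & w&=\fl(z-x), & z_1&=\fl(y-w),\\
v&=\fl(w-z), & z_2&=\fl(x+v), & zz&=\fl(z_1+z_2).
\end{align*}
Then the last four operations are exact, and $z+zz=x+y$.
\end{theorem}

\begin{proof}
Scale as in Section~\ref{sec:scaling}. We claim that
\[
y-w=\delta+\eta\qquad\text{and}\qquad z-w=x+\eta
\]
both lie in $\D$. If $\eta=0$, they equal $\delta$ and $x$, and the claim holds.

Suppose $\eta\ne0$. Then $|y|\ge M$, since otherwise $y=y\times2^0$ and
Theorem~\ref{thm:3op} would give $\eta=0$. Hence $y$ is even, $\Emax>0$, and
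$|x|<M$. Since $0<|\eta|\le|\delta|$, both $z$ and $w$ are inexact results, so
they are even too. Thus $y-w$ and $z-w$ are even integers, and by
Lemma~\ref{lem:errors} their magnitudes are at most $2|x|<2M$. The claim follows
from Lemma~\ref{lem:parity}(c).

By the claim and because $\delta,\eta\in\D$, the last four operations return, in
turn and without error,
\[
z_1=\delta+\eta,\qquad v=-x-\eta,\qquad z_2=-\eta,\qquad zz=\delta=x+y-z.
\qedhere
\]
\end{proof}

\begin{remark}[Corner cases]
Lemmas~\ref{lem:parity} and~\ref{lem:errors} hold for every $t\ge1$ and do not
assume that $x+y$ or $z-x$ is within range. The proofs therefore include one-bit
mantissas and the clipping of either $z$ or $w$. The exponent $\Emin$ enters only
through $\Emin\le0$, so subnormal numbers are included as well.
\end{remark}

\begin{remark}[Other bases]
\label{rmk:base}
Theorem~\ref{thm:6op} holds in every base $\beta\ge2$, with $M=\beta^t$. Read
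``multiple of $\beta$'' for ``even'' and $\beta M$ for the bound $2M$, and scale
by a power of $\beta$. The two lemmas and Cases 1 and 2 of Theorem~\ref{thm:3op}
keep their proofs. In Case 3 we have $|x+y|\le\beta(M-1)$, which gives
$|\delta|\le\beta/2$. For $\beta=3$ this still means $|\delta|\le1$, so
Theorem~\ref{thm:3op} holds.

For general $\beta$, the proof of Theorem~\ref{thm:6op} has one further
possibility, namely $\eta\ne0$ with $|y|<M$. We are then in Case 3, so $|x|<M$.
As before, $z-w$ is a multiple of $\beta$ of magnitude at most $2|x|<\beta M$,
while $|y-w|\le2|\delta|\le\beta\le M$. Both differences again lie in $\D$.
\end{remark}

\section{Application of the EFTs in summing a sequence of numbers}
\label{sec:sum}

For completeness, we derive the error bounds of \cite[Sections 4.3--4.5]{gb}
from Theorem~\ref{thm:6op}. The algorithms, the bounds, and the idea of a
one-step recurrence are taken from there; we merely treat the three algorithms
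together. As in that analysis, we now assume that no operation overflows.

With $\epsilon=2^{-t}$, we have the standard estimate
\begin{equation}
\label{eq:standard}
|\fl(a+b)-(a+b)|\le\epsilon|a+b|\qquad(a,b\in\D).
\end{equation}
Indeed, $a+b$ is a multiple of $2^{\Emin}$, so it lies in $\D$ if
$|a+b|<M2^{\Emin}$. Otherwise $M2^{E-1}\le|a+b|<M2^E$ for some admissible
exponent $E$, and the error is at most $2^{E-1}$.

Let $T(a,b)$ denote the pair $(z,zz)$ of Theorem~\ref{thm:6op}. Each algorithm
starts from $s=e=0$ and processes $x=x_1,\dots,x_n\in\D$ by one of these steps:
\begin{center}
\begin{tabular}{ll}
6op: & $y=\fl(e+x)$;\quad $(s,e)\leftarrow T(s,y)$.\\
double 6op: & $(p,v)=T(s,x)$;\quad $w=\fl(e+v)$;\quad $(s,e)\leftarrow T(p,w)$.\\
triple 6op: & $(y,u)=T(e,x)$;\quad $(p,v)=T(s,y)$;\quad $w=\fl(u+v)$;\quad
$(s,e)\leftarrow T(p,w)$.
\end{tabular}
\end{center}

\begin{corollary}[Summation bounds]
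For the three algorithms, let $(\sigma,\tau)$ be, respectively,
\[
(\epsilon^2,\ \epsilon),\qquad
(2\epsilon^2+\epsilon^3,\ \epsilon^2),\qquad
(\epsilon^2+\epsilon^3+\epsilon^4,\ 2\epsilon^2+\epsilon^3).
\]
The output satisfies
$s+e=\sum_{k=1}^n(1+\tau_k)x_k\prod_{i=k+1}^n(1+\sigma_i)$ for some
$|\sigma_i|\le\sigma$ and $|\tau_k|\le\tau$. If $(n-1)\sigma<1$, then
\[
\Big|s+e-\sum_{k=1}^nx_k\Big|
\le\Big(\tau+(1+\tau)\frac{(n-1)\sigma}{1-(n-1)\sigma}\Big)\sum_{k=1}^n|x_k|.
\]
\end{corollary}

\begin{proof}
Let $S=s+e$ before a step. By Theorem~\ref{thm:6op} and \eqref{eq:standard},
$|e|\le\epsilon|S|$ and $|s|\le(1+\epsilon)|S|$. The step replaces $S$ by
$S+x+\rho$, where $\rho$ is the error of the one addition performed outside $T$.
In the three algorithms, \eqref{eq:standard} gives, respectively,
\begin{align*}
|\rho|&\le\epsilon(|e|+|x|);\\
|\rho|&\le\epsilon(|e|+|v|), \quad\text{with } |v|\le\epsilon(|s|+|x|);\\
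|\rho|&\le\epsilon(|u|+|v|), \quad\text{with } |u|\le\epsilon(|e|+|x|)
\text{ and } |v|\le\epsilon|S+x-u|.
\end{align*}
Substitution yields $|\rho|\le\sigma|S|+\tau|x|$ in each case. Step $i$ thus
replaces $S$ by $(1+\sigma_i)S+(1+\tau_i)x_i$, which gives the product formula.
The bound follows from $(1+\sigma)^{n-1}\le1/(1-(n-1)\sigma)$.
\end{proof}

\section{Numerical examples}
\label{sec:examples}

The following examples, which can be checked by hand, all have $\eta\ne0$. We
take $\Emin=0$ and $\Emax=2$. The nonnegative elements of $\D$ are
$0,1,2,3,4,6,8,12$ for $t=2$, and $0,1,2,4$ for $t=1$. Ties are rounded away from
zero.
\begin{center}
\begin{tabular}{lr|rrrr|rr|rrrr}
\hline
situation & $t$ & $x$ & $y$ & $z$ & $w$ & $\delta$ & $\eta$
 & $z_1$ & $v$ & $z_2$ & $zz$\\
\hline
no clipping & 2 & $3$ & $8$ & $12$ & $8$ & $-1$ & $1$ & $0$ & $-4$ & $-1$ & $-1$\\
$z$ clipped & 2 & $3$ & $12$ & $12$ & $8$ & $3$ & $1$ & $4$ & $-4$ & $-1$ & $3$\\
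$w$ clipped & 2 & $-1$ & $12$ & $12$ & $12$ & $-1$ & $1$ & $0$ & $0$ & $-1$ & $-1$\\
one bit     & 1 & $1$ & $2$ & $4$ & $4$ & $-1$ & $-1$ & $-2$ & $0$ & $1$ & $-1$\\
\hline
\end{tabular}
\end{center}
In every row $y$, $z$, and $w$ are even, as the proof predicts. The 3op formulas
would return $z_1=\delta+\eta$, and the three extra operations remove $\eta$.

\section{Conclusions}
\label{sec:conclusions}

Once the addends are scaled to integers, the exactness of the 6op EFT comes down
to two facts: rounding errors are no larger than the smaller addend, and inexact
results are even. Situations that previously needed their own arguments, namely
small precisions and the clipping of $z$ or $w$ when the addends are in the
unfavorable order, are covered by the same few lines as the generic one.

\end{document}
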